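# AdaX at the Edge of Stability: Exact Rates and Divergence with Exponential Long Term Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Although AdaX was designed to slow down near an optimum, this ability was demonstrated on a problem whose gradients are prescribed to decay. We ask whether AdaX with a constant step size comes to rest when the gradients depend on the iterates. For every choice of hyper-parameters, we show that it diverges exponentially on some smooth strongly convex function, and we find the sharp bound on the speed. We then compute its asymptotic rate on the function $x^2$, without momentum, to leading order as $\beta_2\to0$. The rate changes sign infinitely often, with a phase close to $\pi\sqrt{2/\beta_2}$. For every step size and every initial density, the probability of exponential divergence on $x^2$ tends to a limit strictly between zero and one.

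## 1. Introduction

Adaptive gradient methods divide each update by the square root of a second moment of the past gradients. AdaGrad (Duchi et al., 2011) weights those gradients equally, while RMSProp and Adam (Kingma & Ba, 2015) favor the recent ones. After Reddi et al. (2018) showed that Adam can fail to converge, several methods shifted weight to the past, including NosAdam (Huang et al., 2019).

AdaX (Li et al., 2020) takes this idea much further: the weight of a gradient decreases exponentially with its arrival time. Its motivation is a synthetic problem with gradients $C\lambda^{t-1}$. There Adam keeps moving, whereas AdaX travels a finite distance even with a constant step size. On an actual objective, however, the gradients decay only if the algorithm makes them decay. We therefore ask: *does AdaX with a constant step size come to rest, even on a parabola?*

Our **contributions** are as follows.

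(1) For all hyper-parameters, including momentum, we show that the gradients of AdaX on a smooth objective that is bounded below are $o((1+\beta_2)^{t/2})$. Growth rates arbitrarily close to this bound occur on strongly convex functions of one variable, from open sets of initial points.

(2) On a quadratic and without momentum, we obtain an asymptotic formula for the rate of AdaX as $\beta_2\to0$. It covers every step size and every initial point outside a discrete set. AdaX first tunes itself to the stability threshold and oscillates around it. The phase at which its memory freezes then decides between convergence and divergence.

(3) We deduce that divergence on the parabola has positive limiting probability, which approaches one on diagonal quadratics of high dimension. There are also arbitrarily small $\beta_2$ for which AdaX diverges from every nonzero point close enough to the minimizer.

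## 2. Background and Notations

**The algorithm.** We write $\beta=\beta_2>0$ and $q=1/(1+\beta)$. We study Algorithm 2 of Li et al. (2020) on $\mathbb R^d$, with step size $\alpha>0$, momentum $\beta_1\in[0,1)$, $m_0=0$ and exact gradients $g_t=\nabla f(x_t)$. Element-wise,

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad x_{t+1}=x_t-\eta_tm_t,\qquad \eta_t=\alpha/\sqrt{\hat v_t},$$

$$\hat v_t=\frac{S_t}{W_t},\qquad S_t=\sum_{j\le t}q^{j-1}g_j^2,\qquad W_t=\sum_{j\le t}q^{j-1}.$$

We assume that no coordinate of $g_1$ vanishes. The newest gradient has weight

$$\gamma_t=\frac{\beta}{(1+\beta)^t-1}$$

in $\hat v_t$. By $\beta=0$ we mean the running mean, $\gamma_t=1/t$.

**Existing guarantees.** The convergence theorems of Li et al. (2020) and Huang et al. (2019) assume bounded gradients and step sizes $\alpha/\sqrt t$, so they do not settle our question. AdaGrad, which uses an unnormalized sum, converges on smooth convex functions with a minimizer for any constant step size (Traoré & Pauwels, 2021). RMSProp is at least bounded on a parabola, since its steps have bounded length and point toward the minimizer.

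**Edge of stability.** Cohen et al. (2022) observed that adaptive methods hover at their stability threshold. Bock & Weiß (2019) found 2-cycles of Adam. Fong & Yang (2026) proved restoring behavior toward the threshold for Adam on rank-one quadratics, and Loh et al. (2026) studied RMSProp beyond the threshold. Regis & Chewi (2026) obtained a stable oscillation of amplitude $\alpha/2$ in a continuous model of RMSProp.

These results concern moving averages, whose feedback acts forever. The feedback of AdaX dies out, so we must follow the phase of the oscillation through a number of periods that is unbounded as $\beta\to0$. We know of no earlier result of this kind for an adaptive optimizer.

Two ingredients are borrowed. The oscillator with potential

$$\Phi(\ell)=e^\ell-1-\ell$$

appears, up to a change of variables, in the analysis of gradient descent by Damian et al. (2022). Adiabatic invariants, and probabilities arising from a rapidly varying phase, are classical in averaging theory (Arnold et al., 2006).

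**The quadratic problem.** Let $f(x)=Lx^2/2$ with $L>0$, and let $\beta_1=0$. Put

$$\xi=2|x_1|/\alpha,\qquad X_t=(2x_t/\alpha)^2,\qquad v_t=4\hat v_t/(\alpha L)^2.$$

Then $X_1=v_1=\xi^2$ and

$$X_{t+1}=(1-2/\sqrt{v_t})^2X_t,\qquad v_{t+1}=v_t+\gamma_{t+1}(X_{t+1}-v_t).\tag{1}$$

Since $X_2=(\xi-2)^2$, the orbit extends analytically to $\xi=0$. The stability threshold $\eta_tL=2$ is $v_t=1$, and $\xi=1$ gives the 2-cycle $x_t=\pm\alpha/2$. We write $\ell_t=\log X_t$ and $u_t=v_t-1$. The rate is

$$\Lambda(\xi,\beta)=\lim_{t\to\infty}\frac1t\log f(x_t).$$

Thus $\Lambda<0$ means linear convergence and $\Lambda>0$ means exponential divergence.

## 3. The Problem of Long Term Memory

An adaptive method normally corrects an unstable step size, because growing gradients enlarge the denominator. AdaX discounts $g_t^2$ by $q^{t-1}$, so it can overlook sufficiently slow growth. Our first theorem determines how slow. All proofs are in the Appendix.

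**Theorem 3.1.** *Fix $\alpha>0$, $\beta_1\in[0,1)$ and $\beta>0$.*

*(a) If $f:\mathbb R^d\to\mathbb R$ is bounded below and has a Lipschitz gradient, then $\hat v_t$ has a finite limit. In particular, $\|g_t\|=o((1+\beta)^{t/2})$.*

*(b) Let $1<r_-<r_+<\sqrt{1+\beta}$. There are a strongly convex $f:\mathbb R\to\mathbb R$ with Lipschitz gradient and an open interval of initial points from which $r_-^t\le|x_t|\le r_+^t$ for all large $t$.*

Part (b) includes the default values $(\beta_1,\beta_2)=(0.9,10^{-4})$, but its objective is built for the purpose. We next show that, without momentum, no construction is needed.

## 4. The Exact Rate on a Quadratic

For small $\beta$, AdaX begins by imitating the running mean. Let $\mathcal D$ be the set of $\xi\ge0$ for which (1) with $\beta=0$ has $X_t=0$ at some $t\ge2$. These are the initial points that land exactly on the minimizer. All other initial points are attracted to the 2-cycle.

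**Lemma 4.1.** *The set $\mathcal D\subset[2,\infty)$ contains $2$ and is finite in every bounded interval. There is a continuous function $Y:[0,\infty)\setminus\mathcal D\to\mathbb C$, vanishing only at $\xi=1$, such that for $\beta=0$*

$$\ell_t=(2t)^{-1/4}\Big(\operatorname{Re}\big[Y(\xi)\,e^{i(2\sqrt{2t}-|Y(\xi)|^2(\log t)/24)}\big]+o(1)\Big).$$

*The function $|Y|^2$ is real-analytic and nonconstant on each component of its domain.*

For $\beta>0$ the feedback eventually weakens and the oscillation grows again. It returns to order one after about $\beta^{-1}\log\beta^{-1}$ steps, just as the memory freezes. In the time $\tau\approx\beta t-\log\beta^{-1}$, this last stage obeys an equation with no parameters:

$$\ell''(\tau)=2e^{-\tau}\big(1-e^{\ell(\tau)}\big).\tag{2}$$

**Lemma 4.2.** *Equation (2) has a family of solutions $\ell_w$ on $\mathbb R$, indexed by $w\in\mathbb C$, such that as $\tau\to-\infty$*

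$$\ell_w(\tau)=2^{-1/4}e^{\tau/4}\Big(\operatorname{Re}\big[w\,e^{-i(2\sqrt2e^{-\tau/2}+|w|^2\tau/24)}\big]+o(1)\Big).$$

*The limit $\nu(w)=\lim_{\tau\to+\infty}\ell_w'(\tau)$ exists and is less than $1$. The function $\nu$ is $C^1$, its zero set has measure zero, and it takes both signs on every circle $|w|=A>0$.*

Our main theorem connects the two stages.

**Theorem 4.1.** *As $\beta\to0$,*

$$\Lambda(\xi,\beta)=\beta\,\nu\!\left(Y(\xi)\exp\Big[i\pi\sqrt{\tfrac2\beta}-\tfrac{i}{12}|Y(\xi)|^2\log\tfrac1\beta\Big]\right)+o(\beta),\tag{3}$$

*uniformly for positive $\xi$ in any compact subset of $[0,\infty)\setminus\mathcal D$.*

In particular, the final effective step size satisfies $\eta_\infty L=2+O(\beta)$, whatever fixed $\alpha$ was chosen. The phase in (3) determines on which side of $2$ it falls.

**Corollary 4.1.** *(a) Fix a positive $\xi\notin\mathcal D\cup\{1\}$. Every interval $(0,\beta_0)$ contains open intervals of $\beta$ on which AdaX converges linearly, and others on which it diverges exponentially.*

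*(b) There are arbitrarily small $\beta$ for which AdaX diverges exponentially from every sufficiently small $x_1\neq0$.*

**Corollary 4.2.** *Suppose that $x_1$ or $\alpha$ is random and that $\xi$ has a density. Let $U$ be uniform on $[0,2\pi]$ and independent of $\xi$. As $\beta\to0$, the ratio $\Lambda/\beta$ converges in distribution to $\nu(|Y(\xi)|e^{iU})$, and*

$$\mathbb P(\Lambda>0)\to p,\qquad \mathbb P(\Lambda<0)\to1-p,\qquad p=\mathbb P\big(\nu(|Y(\xi)|e^{iU})>0\big)\in(0,1).$$

*On a positive definite diagonal quadratic in $\mathbb R^d$, with fixed $\alpha$ and i.i.d. initial coordinates having a density, the probability of exponential divergence tends to $1-(1-p)^d$.*

Take $\alpha$ uniform on any fixed interval. Then both outcomes occupy a positive fraction of that interval for all small $\beta$. So no range of step sizes is safe uniformly in $\beta$.

## 5. Conclusion

Exponential long term memory makes the effective step size of AdaX converge, but the limit need not be stable. On a parabola, the outcome is decided by the phase in (3).

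Our results concern exact gradients and no stabilizing constant in the denominator. Formula (3) also requires $\beta_1=0$, and its error term is not explicit, so it does not identify the initial points that diverge at the default parameters. The divergence is slow and starts late, so a finite training run may never display it. Finding the analogue of (3) with momentum remains open.

## A. Appendix

### A.1. Proof of Theorem 3.1

**(a)** Assume $f\ge0$, and let $L$ be the Lipschitz constant of $\nabla f$. Multiply the descent inequality at step $t$ by $q^{t-1}$ and sum. Since $\sum_{t\le T}q^{t-1}(f(x_t)-f(x_{t+1}))\le f(x_1)$, we obtain

$$\sum_{i=1}^d\ \sum_{t\le T}q^{t-1}\eta_{t,i}\Big(g_{t,i}m_{t,i}-\frac L2\eta_{t,i}m_{t,i}^2\Big)\le f(x_1).\tag{4}$$

Fix a coordinate and drop its index. The step size $\eta_t$ is bounded because $g_1\ne0$. If $S_t$ is bounded, then $\sum q^tm_t^2<\infty$ by Jensen's inequality, so the inner sum in (4) is bounded.

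Suppose instead that $S_t\to\infty$, so that $\eta_t\to0$. With $\kappa=\beta_1/(1-\beta_1)$ we have $g_t=m_t+\kappa(m_t-m_{t-1})$. Hence

$$g_tm_t=D_t+\tfrac\kappa2(m_t^2-m_{t-1}^2),\qquad D_t:=m_t^2+\tfrac\kappa2(m_t-m_{t-1})^2\ge\frac{g_t^2}{1+2\kappa}.$$

The weights $q^{t-1}\eta_t=\alpha q^{t-1}\sqrt{W_t/S_t}$ eventually decrease. By summation by parts, the terms $m_t^2-m_{t-1}^2$ therefore contribute an amount that is bounded below. The inner sum in (4) is then at least $c\sum_{t\le T}(S_t-S_{t-1})/\sqrt{S_t}-C$ with $c>0$, which tends to $+\infty$. By (4), this cannot happen in any coordinate.

**(b)** Fix $r\in(r_-,r_+)$ and a large $T$. We prescribe the gradients first and fit $f$ afterwards. Let $g_t=1+1/t$ for $t\le T$. Choose the later gradients so that $m_{T+j}=T^2(-r)^j$ for $j\ge1$, that is,

$$g_{T+1}=-\frac{T^2r+\beta_1m_T}{1-\beta_1},\qquad g_t=\frac{1+\beta_1/r}{1-\beta_1}\,m_t\quad(t\ge T+2).$$

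These gradients alternate in sign and increase in magnitude. Since $qr^2<1$, they add $O(q^TT^4)$ to $S_t$. For large $T$, therefore, $\eta_t$ converges, lies in $[\alpha/3,\alpha]$, and satisfies $\eta_{t+1}/\eta_t>1/r$ for $t\ge T$.

Set $x_1=0$ and $x_{t+1}=x_t-\eta_tm_t$. The first $T$ steps go left by at most $2\alpha T$ in total. The next goes right by at least $\alpha T^2/3$, and later steps alternate with increasing lengths. Thus

$$\cdots<x_{T+3}<x_{T+1}<x_T<\cdots<x_1<x_{T+2}<x_{T+4}<\cdots,$$

and the $g_t$ are in the same strict order. Summing the steps gives $x_t/m_t\to\eta_\infty/(1+r)$. Hence $x_{t+1}/x_t\to-r$ and $g_t/x_t\to\mu$ for some $\mu>0$.

Let $f'$ interpolate the points $(x_t,g_t)$ piecewise linearly. Its slopes are positive and tend to $\mu$ at both ends. So $f$ is strongly convex with Lipschitz gradient, and $(x_t)$ is an AdaX orbit for $f$.

It remains to perturb $x_1$. Each step multiplies the state $(x_t,m_{t-1})$ by a $2\times2$ matrix of determinant $\beta_1$, which depends continuously on $(\eta_t,f'(x_t)/x_t)$. At $(\eta_\infty,\mu)$ its eigenvalues are $-r$ and $-\beta_1/r$. Our orbit aligns with the first eigenvector, whose first entry is nonzero. All nearby matrices preserve a narrow double cone around this eigenvector, and stretch its vectors by factors in a fixed compact subinterval of $(r_-,r_+)$.

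Choose $N$ large. Then take $x_1$ so close to $0$ that the state at time $N$ lies in the cone with norm of order $r^N$, and $S_N$ changes by at most $1/N$. While the matrices stay nearby, we have $|x_t|\ge cr^N$, and the later gradients add $O((qr^2)^N)$ to $S_t$. For large $N$ the next matrix is therefore nearby as well. Induction finishes the proof. ∎

### A.2. Global Attraction for the Running Mean

Put $s=\sqrt v$ and $\sigma=s-1$. For $0<v<4$ define

$$h(v)=2\log\frac{s}{2-s}=4\operatorname{artanh}\sigma,\qquad k(v)=1-e^{-h(v)}=\frac{4\sigma}{v}.$$

A subscript $t$ denotes evaluation at $v_t$. Then (1) gives $\ell_{t+1}=\ell_t-h_t$ and $X_{t+1}=X_t-k_tX_t$.

**Lemma A.1.** *Let $\beta=0$. The set $\mathcal D$ is as stated in Lemma 4.1. If $\xi\notin\mathcal D$, then $\ell_t^2+tu_t^2=O(t^{-1/9})$.*

*Proof.* **Step 1: the initial phase.** We have $X_t\le tv_t$, so $X_{t+1}\le t(2-s_t)^2$. If $v_t\le4$, it follows that

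$$v_{t+1}\le\frac t{t+1}\big(s_t^2+(2-s_t)^2\big)\le\frac{4t}{t+1}.$$

If $v_1,\dots,v_t\ge4$, then $s_j\le\xi$ and $X_j\le\xi^2(1-2/\xi)^{j-1}$ for $j\le t$. Summing gives $4t\le\xi^3/2$.

In a bounded interval, $\mathcal D$ is thus the union of the zero sets of finitely many analytic functions $v_t(\xi)-4$. None vanishes identically, since $v_t\ge\xi^2/t$. This proves the claims about $\mathcal D$.

For $\xi\notin\mathcal D$ and large $t$, we now have $X_t>0$ and $2/t\le v_t\le4-4/t$, where the lower bound comes from $X_1+X_2\ge2$. In particular, $h_t\le2\log(2t)$.

**Step 2: $v_t\to1$.** If $v_t$ converges, its limit is $1$. Indeed, a larger limit makes $X_t$ summable, which forces $v_t\to0$. A smaller limit makes $X_t$ grow exponentially, which contradicts $X_t\le4t$. We may therefore assume that $v_t$ is not eventually monotone. We use the identity

$$(t-1)(v_t-v_{t-1})=X_t-v_t.\tag{5}$$

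Call $b$ a peak if $v_{b-1}<v_b\ge v_{b+1}$, and $a$ a trough if $v_{a-1}\ge v_a<v_{a+1}$. At a peak $X_b>v_b\ge X_{b+1}$, so $v_b>1$. At a trough $X_a\le v_a<X_{a+1}$, so $v_a<1$ and $X_{a+1}\le(2-s_a)^2\le4$. Define

$$F(v)=\int_1^vk(w)\,dw=8(s-1-\log s),\qquad G(v)=\int_1^v\frac{h(w)}{w^2}\,dw.$$

Both functions decrease on $(0,1]$ and increase on $[1,4]$. Both are finite at $4$ and tend to infinity at $0$. Moreover, $F$ is convex in $v$, and $G$ is convex in $1/v$ with derivative $-h$.

*From a trough $a$ to the next peak $b$.* Convexity and (5) give

$$F(v_t)-F(v_{t-1})\le\frac{X_t-X_{t+1}-4\sigma_t}{t-1}.$$

Sum over $a<t\le b$. The differences of $X$ contribute at most $X_{a+1}/a\le4/a$. The term $-4\sigma_t$ is positive only on an initial segment, where it is at most $-h_t=\ell_{t+1}-\ell_t$. Throughout the run $2/t\le v_t<X_t\le4t$, so $\ell_t=O(\log t)$. Summation by parts bounds the contribution of that segment by $O(\log a/a)$. Hence $F(v_b)\le F(v_a)+o(1)$.

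*From a peak $b$ to the next trough $a$.* Let $\Sigma_t=tv_t$, which increases and is at least $b$ for $t\ge b$. Since $1/v_t-1/v_{t-1}=(1-X_t/v_t)/\Sigma_{t-1}$, convexity gives

$$G(v_t)-G(v_{t-1})\le\frac{\ell_{t+1}-\ell_t+h_tX_t/v_t}{\Sigma_{t-1}}.$$

Sum over $b<t\le a$. We have $\ell_t\le\log4$ for $b<t\le a+1$. Summation by parts therefore bounds the contribution of the differences of $\ell$ by $(\log4-\ell_{b+1})/b\le(\log4+h_b)/b$.

The remaining term is positive only on an initial segment, where $v_t>1$ and $h_t\le(1+h_b)k_t$. Since $k_tX_t$ telescopes, this segment contributes at most $4(1+h_b)/b$. Hence $G(v_a)\le G(v_b)+o(1)$.

*Comparison of $F$ and $G$.* Direct integration gives

$$G=\frac{\sigma(2s+1)-(4-s^2)\operatorname{artanh}\sigma}{s^2}.$$

For $1<s\le2$, the inequality $\operatorname{artanh}\sigma\ge\sigma$ yields

$$G\le\frac{\sigma^2(s+3)}{s^2}<\frac{4\sigma^2}{s}\le8\int_1^s\frac{w-1}{w}\,dw=F.$$

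For $s<1$ every inequality reverses. Let $\underline v\le1\le\bar v$ be the lower and upper limits of $v_t$. The two estimates above show that $\underline v>0$ and

$$G(\underline v)\le G(\bar v)\le F(\bar v)\le F(\underline v)\le G(\underline v).$$

Equality holds throughout, so $\underline v=\bar v=1$.

**Step 3: a polynomial rate.** At time $t$, abbreviate

$$n=t-1,\qquad u=u_t,\qquad D=u_t-u_{t-1},\qquad Q=u^2+nD^2+\Phi(\ell_t)/n.$$

By (5), $X_t=1+u+nD$. With $J(u)=\int_0^uw\,k(1+w)\,dw$, define

$$E_t=\Phi(\ell_{t+1})+tF(v_t),\qquad A_t=u_t(X_{t+1}-1)+tJ(u_t),\qquad C_t=u_t\ell_{t+1}.$$

Near $v=1$, both $h$ and $k$ equal $2u+O(u^2)$. Also $h-kv=O(u^3)$, $F''=2+O(u)$ and $J''=O(u)$. For all real $\ell$ we have $|\ell|+|e^\ell-1|=O(\sqrt\Phi+\Phi)$, so Step 2 shows that $uD$ and $u\ell_t/n$ are $o(Q)$. Taylor's formula now gives

$$\begin{aligned}
E_t-E_{t-1}&=h_t-k_tX_t+F(v_t)+nk_tD-nD^2+o(Q)=u^2-nD^2+o(Q),\\
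A_t-A_{t-1}&=-uk_tX_t+D(X_t-1)+nuk_tD+o(Q)=nD^2-2u^2+o(Q),\\
C_t-C_{t-1}&=-uh_t+D\ell_t=-2u^2+\ell_t(X_t-1)/n+o(Q).
\end{aligned}$$

Let $\mathcal L_t=E_t+\frac78A_t-\frac18C_t$. The same bounds show that $\mathcal L_t=(1+o(1))E_t$ and $E_{t-1}/n\le(1+o(1))Q$. Since $\ell(e^\ell-1)\ge\Phi(\ell)$, for large $t$ we obtain

$$\mathcal L_t-\mathcal L_{t-1}\le-\big(\tfrac18-o(1)\big)Q\le-\frac{\mathcal L_{t-1}}{9n}.$$

Thus $E_t=O(t^{-1/9})$, which proves the lemma. ∎

### A.3. Coordinates near the Threshold

Consider the oscillator $\dot y=V(y):=(-p,\,e^\ell-1)$, where $y=(\ell,p)$. We use two classical facts.

1. The Birkhoff normalization of a real-analytic Hamiltonian with one degree of freedom converges at a nondegenerate minimum (Siegel & Moser, 1971; Zung, 2005). So there are a real-analytic local coordinate $z=\ell+ip+O(|y|^2)$ and a real-valued analytic function $\Omega$ with $\dot z=i\Omega(z\bar z)z$.
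2. Oscillations of $\ddot\ell+\ell=-a\ell^2-b\ell^3$ with small amplitude $A$ have frequency $1+(3b/8-5a^2/12)A^2+o(A^2)$ (Landau & Lifshitz, 1976, §28). Here $a=1/2$ and $b=1/6$, so $\Omega(I)=1-I/24+O(I^2)$.

For $\beta\ge0$ define

$$\omega_t=\sqrt{2\gamma_t},\qquad\delta_t=\beta+\gamma_t,\qquad\varepsilon_t=\frac{\delta_t}{\omega_t},\qquad d_t=\frac{i(\beta-5\gamma_t)}{8\omega_t},$$

$$y_t=(\ell_t,p_t)=(\ell_t,\,2u_t/\omega_t),\qquad z_t=z(y_t),\qquad Z_t=\frac{z_t+d_t\bar z_t}{\sqrt{\varepsilon_t}}.$$

For complex $y$, a bar denotes the analytic continuation of the conjugate from real $y$. We put $\|Z\|=\max(|Z|,|\bar Z|)$.

**Lemma A.2.** *If $\varepsilon_t$ and $|y_t|$ are below an absolute constant, then*

$$Z_{t+1}=e^{i\omega_t\Omega(\varepsilon_tZ_t\bar Z_t)}Z_t+O\big(\delta_t(|y_t|+\varepsilon_t)\|Z_t\|\big).\tag{6}$$

*The implied constant is absolute. The estimate and its conjugate also hold for complex $y_t$.*

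*Proof.* Drop the index $t$, and put $b=(\beta-\gamma)/4$. We have $\omega\le2\varepsilon$, $\delta=\omega\varepsilon$ and $d=O(\varepsilon)$. The identity $\gamma_{t+1}=\gamma/(1+\delta)$ gives $d_{t+1}-d=O(\delta\varepsilon)$ and

$$\frac{\varepsilon_{t+1}}{\varepsilon}=(1-\gamma_{t+1})\frac{\omega}{\omega_{t+1}}=\frac{1+\beta}{\sqrt{1+\delta}}=1+2b+O(\delta^2).$$

Write $\equiv$ for equality up to $O(\delta(|y|+\varepsilon)|y|)$. By (1),

$$\ell_{t+1}\equiv\ell-\omega p,$$

$$p_{t+1}=\frac{\varepsilon_{t+1}}{\varepsilon}p+\omega_{t+1}(e^{\ell_{t+1}}-1)\equiv(1+2b-2\gamma)p+\omega(e^\ell-1).$$

The time-$\omega$ flow of $V$ maps $y$ to a point $\equiv y+\omega V(y)-\gamma y$. So $y_{t+1}$ differs from that point by $(\gamma\ell,(2b-\gamma)p)$, up to the same error. Put $\theta=\omega\Omega(z\bar z)$. Since $\gamma-b=2i\omega d$, we get

$$z_{t+1}\equiv e^{i\theta}z+bz+2i\omega d\,\bar z.$$

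It follows that

$$z_{t+1}+d_{t+1}\bar z_{t+1}\equiv e^{i\theta}(z+d\bar z)+bz+2id(\omega-\sin\theta)\bar z\equiv(1+b)e^{i\theta}(z+d\bar z).$$

Replacing $z\bar z$ by $\varepsilon Z\bar Z$ changes $\theta$ by $O(\delta|y|^2)$. Dividing by $\sqrt{\varepsilon_{t+1}}$ gives (6). Only Taylor expansions of analytic functions were used, so the argument also applies to complex $y$. ∎

Put $\lambda_t=\log(1/\gamma_t)$ and $\Delta_t=\lambda_{t+1}-\lambda_t=\log(1+\delta_t)$. For a real orbit with $|Z_t|\le K$ and $\varepsilon_t$ small in terms of $K$, (6) becomes

$$Z_{t+1}=e^{i\omega_t-i\Delta_t|Z_t|^2/24}Z_t+O_K(\Delta_t\sqrt{\varepsilon_t}).\tag{7}$$

We remove the rotation by setting $Y_t=Z_t\exp\big(-i\sum_{j<t}\omega_j+i\lambda_t|Z_t|^2/24\big)$. Then

$$Y_{t+1}-Y_t=O_K\big((1+\lambda_t)\Delta_t\sqrt{\varepsilon_t}\big).\tag{8}$$

### A.4. Proof of Lemma 4.1

Here $\beta=0$, so $\delta_t=1/t$, $\varepsilon_t=(2t)^{-1/2}$ and $\lambda_t=\log t$.

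**Asymptotics.** By Lemma A.1, $|y_t|=O(t^{-1/18})$, so the relative errors in (6) are summable. Hence $|Z_t|$ converges, and its limit is nonzero unless $y_t=0$ for large $t$. In that case, running (1) backwards gives $\xi=1$. By (8), $Y_t$ converges, with

$$Y_t=Y_\infty+O(t^{-1/4}\log t).\tag{9}$$

Let $c_0=\lim_N\big(\sum_{j\le N}\sqrt{2/j}-2\sqrt{2N}\big)$, and define $Y=e^{ic_0}Y_\infty$. The stated expansion follows from $\ell_t=\sqrt{\varepsilon_t}(\operatorname{Re}Z_t+o(1))$.

**Analyticity.** Fix $\xi_0\notin\mathcal D$ and allow complex $\xi$ near it. Put $I_t=Z_t\bar Z_t$. If $t$ is large, $\|Z_t\|\le t^{1/100}$ and $|\operatorname{Im}I_t|\le1/10$, then (6) gives

$$\|Z_{t+1}\|\le\Big(1+\frac1{240t}+O(t^{-6/5})\Big)\|Z_t\|,\qquad I_{t+1}-I_t=O(t^{-6/5}).$$

Choose $T$ large. Then choose a complex neighborhood of $\xi_0$ on which $y_T$ is holomorphic, $\|Z_T\|\le T^{1/100}$ and $|\operatorname{Im}I_T|\le1/20$. By induction, both hypotheses persist for all $t\ge T$. The holomorphic functions $I_t$ therefore converge uniformly, and $|Y|^2$ is analytic.

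For real $\xi$ this also bounds $|Z_t|$ locally uniformly. So (9) is locally uniform and $Y$ is continuous.

**Nonconstancy.** Suppose that $|Y|=A$ on a whole component. The inverse recursion

$$u_t=(1+1/t)u_{t+1}-(X_{t+1}-1)/t,\qquad\ell_t=\ell_{t+1}+h_t$$

shows that $|y_t|=O(|y_{t+1}|)$ when $y_{t+1}$ is small. So if $t\ge T(A)$ and $|Z_{t+1}|\le A+1$, then (7) applies and gives $|Z_t|=|Z_{t+1}|+O_A(t^{-5/4})$.

Enlarge $T(A)$ if necessary. Backward induction from large times gives $|Z_t|\le A+1$, and hence $X_t\ge1/2$, for all $t\ge T(A)$ and all $\xi$ in the component. But the component has an endpoint in $\mathcal D$, where $X_t=0$ for large $t$. This contradicts the continuity of $X_t$ in $\xi$. ∎

### A.5. Proof of Lemma 4.2

We use the following observation twice. Suppose a $C^1$ vector field and its spatial derivative decay exponentially toward one end of the time axis, uniformly on a ball. The substitution $\vartheta=e^{-a|\tau|}$, with $a>0$ small, turns that end into a regular endpoint $\vartheta=0$. So each interior point of the ball is the limit of exactly one solution. The map from this limit to the value at a sufficiently remote time is a local $C^1$ diffeomorphism.

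**The end $\tau=-\infty$.** Put

$$\varepsilon=e^{\tau/2}/\sqrt2,\qquad y=(\ell,p)=(\ell,-\varepsilon\ell'),\qquad d=i\varepsilon/8.$$

Equation (2) reads $y'=\varepsilon^{-1}V(y)+(0,p/2)$. Hence $z'=i\varepsilon^{-1}\Omega z+(z-\bar z)/4+O(|y|^2)$, and

$$(z+d\bar z)'=\big(i\varepsilon^{-1}\Omega+\tfrac14\big)(z+d\bar z)+O\big((|y|+\varepsilon)|y|\big).$$

For $Z=(z+d\bar z)/\sqrt\varepsilon$ in a bounded set, this gives

$$Z'=i\big(\varepsilon^{-1}-Z\bar Z/24\big)Z+O(\sqrt\varepsilon).$$

The bound holds for complex $y$ too. By Cauchy's estimate, the spatial derivative of the remainder is also $O(\sqrt\varepsilon)$. Therefore

$$w(\tau)=Z\exp\big(2i/\varepsilon+i\tau|Z|^2/24\big)\tag{10}$$

obeys an equation whose vector field and spatial derivative are $O(\tau^2e^{\tau/4})$ on bounded sets. Define $\ell_w$ as the unique solution with $w(\tau)\to w$. The convergence is exponentially fast, so the stated asymptotics follow.

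**The end $\tau=+\infty$.** The energy $\ell'^2/2+2e^{-\tau}\Phi(\ell)$ is nonincreasing. Thus every solution extends forward and has bounded $\ell'$. The function $\ell'+2e^{-\tau}$ has derivative $-2e^{\ell-\tau}$, so it decreases to a finite limit $\nu$. It follows that $\int^\infty e^{\ell-\tau}d\tau<\infty$ and $\ell\ge\nu\tau-C$, which forces $\nu<1$.

The pair $(c,n)=(\ell-\tau\ell',\ell')$ satisfies

$$(c,n)'=2e^{-\tau}(1-e^{c+n\tau})\,(-\tau,1).$$

It converges because $\nu<1$, and the observation applies near its limit.

Composing the two ends with the flow between them, we see that $w\mapsto(c(\infty),\nu)$ is a local $C^1$ diffeomorphism. So $\nu$ has no critical points, and its zero set has measure zero. On each disk $|w|\le A$, its maximum and minimum are attained only on the boundary. Since $\nu(0)=0$, the maximum is positive and the minimum is negative. ∎

### A.6. Proof of Theorem 4.1

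All estimates are uniform over the given compact set of $\xi$. Put

$$B=\log(1/\beta),\qquad\tau_t=\lambda_t-2B,\qquad\text{so that}\qquad\varepsilon_t=\frac{e^{-\lambda_t/2}+e^{\tau_t/2}}{\sqrt2}.$$

Fix $K$ and $T$ such that the orbits with $\beta=0$ have $|Z_t|\le K-2$ for $t\ge T$.

**Step 1: comparison with the running mean.** Let $t_0=\lceil B^8\rceil$. By (6) and Cauchy's estimate, the map $Z_t\mapsto Z_{t+1}$ for $\beta=0$ has Lipschitz constant $1+O(1/t)$ on $|Z|\le K$, after enlarging $T$.

Since $0\le1/t-\gamma_t\le\beta$, the AdaX orbit satisfies the recursion for $\beta=0$ with an error $O(\beta)$ in $v_{t+1}$. In the coordinates for $\beta=0$, this error is $O(\beta t)$. The two orbits differ by $O(\beta)$ at time $T$. By Gronwall's inequality, they differ by $O(\beta t^C)$ up to time $t_0$, for some constant $C$.

On this range, $\omega_t,\varepsilon_t,d_t$ and $\gamma_t$ differ from their values at $\beta=0$ by factors $1+O(\beta t)$. Together with (9), this gives for the AdaX orbit

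$$Y_{t_0}=e^{-ic_0}Y(\xi)+o(1/B).$$

**Step 2: the shrinking oscillation.** Let $t_1$ be the first time with $\lambda_t\ge B$. For $t_0\le t<t_1$ we have $\sqrt{\varepsilon_t}=O(e^{-\lambda_t/4})$. The errors in (8) therefore sum to

$$O\Big(\int_{\lambda_{t_0}}^\infty(1+\lambda)e^{-\lambda/4}\,d\lambda\Big)=o(1/B).$$

By induction, $|Z_t|=|Y_t|$ stays below $K$, and $Y_{t_1}=e^{-ic_0}Y(\xi)+o(1/B)$.

**Step 3: the total phase.** Extend $\omega_t$ to real $t>0$ by its formula. It is decreasing, is at most $\sqrt{2/t}$, and tends to $\sqrt{2/t}$ as $\beta\to0$. Hence $\sum_{j>N}\omega_j-\int_N^\infty\omega_t\,dt=O(N^{-1/2})$ uniformly in $\beta$. Letting $\beta\to0$ and then $N\to\infty$ gives

$$\sum_{j\ge1}\omega_j=\int_0^\infty\omega_t\,dt+c_0+o(1)=\frac{\pi\sqrt{2\beta}}{\log(1+\beta)}+c_0+o(1)=\pi\sqrt{2/\beta}+c_0+o(1).$$

Define

$$w_t=Z_t\exp\Big(i\sum_{j\ge t}\omega_j+\frac{i\tau_t|Z_t|^2}{24}\Big)=Y_t\exp\Big(i\sum_{j\ge1}\omega_j-\frac{iB|Y_t|^2}{12}\Big).$$

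By Step 2, $w_{t_1}$ equals the argument of $\nu$ in (3) up to $o(1)$.

**Step 4: the growing oscillation.** For $t\ge t_1$ we have $\sqrt{\varepsilon_t}=O(e^{\tau_t/4})$. As with (8), estimate (7) gives $w_{t+1}-w_t=O((1+|\tau_t|)e^{\tau_t/4}\Delta_t)$. Let $t(M)$ be the first time with $\tau_t\ge-M$. For all large fixed $M$ and small $\beta$, the same induction as in Step 2 yields

$$|w_{t(M)}-w_{t_1}|\le CMe^{-M/4},\tag{11}$$

with $C$ independent of $M$ and $\beta$.

**Step 5: the limit equation.** Since $\nu$ is continuous, it suffices to prove $\Lambda/\beta\to\nu(w)$ along a subsequence of any sequence of parameters with $\beta\to0$ and $w_{t_1}\to w$. Put $\nu_t=-2u_t/\beta$. For $\tau_t\ge-M$ and bounded $\nu_t$, recursion (1) reads

$$\begin{aligned}
\tau_{t+1}-\tau_t&=\beta+O(\beta^2),\\
\ell_{t+1}-\ell_t&=\beta\nu_t+O(\beta^2),\\
\nu_{t+1}-\nu_t&=\beta e^{-\tau_{t+1}}\big(2-2e^{\ell_{t+1}}-\beta\nu_t\big).
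\end{aligned}\tag{12}$$

This is a consistent Euler scheme for (2). By (11), the states $(\ell_{t(M)},\nu_{t(M)})$ are bounded for each large integer $M$. Pass to a subsequence along which all of them converge. Then $(\ell_t,\nu_t)$ converges, uniformly on compact intervals of $\tau$, to $(\ell,\ell')$ for a single solution $\ell$ of (2).

Suppose $\tau_t\to\tau$. Then $\varepsilon_t$, $d_t$ and $y_t$ converge to their counterparts in Section A.5. Also $\sum_{j\ge t}\omega_j\to2/\varepsilon$ as a Riemann sum, because $\omega_j=\sqrt2\,\beta e^{-\tau_j/2}$. So $w_{t(M)}$ converges to the quantity $w(-M)$ in (10). Letting $M\to\infty$ in (11) identifies $\ell=\ell_w$.

**Step 6: the infinite tail.** Fix $0<\rho<(1-\nu(w))/3$ and a large $\tau^*$. When $\tau_t$ first exceeds $\tau^*$, Step 5 gives $|\nu_t-\nu(w)|<\rho/2$ for small $\beta$.

As long as $|\nu_t-\nu(w)|\le\rho$, the quantity $\ell_t-\tau_t$ decreases by at least $\rho\beta$ per step. By (12), the total variation of $\nu_t$ from then on, up to and including a first exit from this range, is at most

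$$C_\rho\big(e^{\ell_w(\tau^*)-\tau^*}+e^{-\tau^*}\big)+o(1).$$

This is less than $\rho/2$ for large $\tau^*$, since $\nu(w)<1$. So no exit occurs, and $\nu_t$ has a limit $\nu_\infty$ within $\rho$ of $\nu(w)$. By (12), $\Lambda=\lim\ell_t/t=\beta\nu_\infty+O(\beta^2)$. As $\rho$ was arbitrary, (3) follows. ∎

### A.7. Proofs of Corollaries 4.1 and 4.2

Let

$$\psi_\beta(\xi)=\pi\sqrt{2/\beta}-\tfrac1{12}|Y(\xi)|^2\log(1/\beta).$$

**Corollary 4.1.** For fixed $\xi$, the phase $\psi_\beta(\xi)$ is continuous in $\beta$ and tends to infinity as $\beta\to0$. If $Y(\xi)\ne0$, the argument of $\nu$ in (3) therefore winds around a circle infinitely often. By Lemma 4.2, there is $c>0$ such that $\nu>c$ on one arc of this circle and $\nu<-c$ on another. This proves (a).

For (b), note that $Y(0)\ne0$. We can thus choose $c>0$ and arbitrarily small $\beta$ with $\nu(Y(0)e^{i\psi_\beta(0)})>c$. Take such a $\beta$ small enough that the error in (3) is below $c\beta/2$ on $(0,1]$. By continuity of the main term in $\xi$, we have $\Lambda(\xi,\beta)>0$ for all sufficiently small $\xi>0$. ∎

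**Corollary 4.2.** Almost surely $\xi\notin\mathcal D\cup\{0,1\}$. By Lemma 4.1, the derivative of $|Y|^2$ vanishes on at most a countable set. So $|Y|^2$ maps absolutely continuous measures to absolutely continuous measures. The Riemann–Lebesgue lemma then gives

$$\mathbb E\big[\phi(\xi)e^{ij\psi_\beta(\xi)}\big]\to0$$

for every bounded measurable $\phi$ and every integer $j\neq0$. Hence $(Y,e^{i\psi_\beta})$ converges in distribution to $(Y,e^{iU})$. Theorem 4.1 and the continuity of $\nu$ give the limit law of $\Lambda/\beta$.

The random point $|Y|e^{iU}$ has a density in the plane, so it avoids the zero set of $\nu$ almost surely. The two probabilities therefore converge to $p$ and $1-p$. Both are positive because $\nu$ takes both signs on every circle $|w|=A>0$.

On a diagonal quadratic the coordinates evolve independently, and the loss diverges exponentially exactly when one coordinate does. This gives the limit $1-(1-p)^d$. ∎
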